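# A short proof of posterior propriety for Bayesian quantile LASSO and its generalizations

Claude

*Autonomous unpublished manuscript*

Cai and Sun [1] determined when the posterior is proper in a class of regularized regression models. In this class the error density has two-sided exponential-power bounds and the penalty is a power of a pre-norm. Their main theorem concerns the coefficient prior conditioned on the scale parameter, and a companion theorem concerns the unconditional prior. In this paper, we derive both propriety criteria from one affine change of variables and the triangle inequality. No auxiliary Gamma variable, Gaussian integral or spectral decomposition is needed. We assume that the response vector is nonzero, and show that the published criteria can fail otherwise. The same proof extends both results. For the conditional prior with the invariant scale prior, it allows an arbitrary prior density for the regularization parameter even when the error and penalty exponents differ, a case left open in [1]. For the unconditional prior with Gamma-type hyperpriors, it shows that the known necessary conditions are sufficient.

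Keywords and phrases: Bayesian quantile LASSO, Bridge regression, Group LASSO, Integrated likelihood, Posterior propriety.

## 1. INTRODUCTION

Quantile regression (Koenker and Bassett [4]) describes the $p$th quantile of a response $y_i$ by a linear function $x_i'\beta$, where $\beta\in\mathbb R^m$ and $i=1,\dots,n$. Following Yu and Moyeed [10], Bayesian analyses commonly use the asymmetric Laplace likelihood, which is proportional to

$$\sigma^n\exp\Big(-\sigma\sum_{i=1}^n\rho_p(y_i-x_i'\beta)\Big),\qquad \rho_p(x)=x\,(p-I(x<0)).$$

A penalty $F(\beta)$ enters through the prior for $\beta$ (Li et al. [5]; Park and Casella [6]). The standard examples are as follows.

(a). The LASSO, $F(\beta)=\sum_j|\beta_j|$.

(b). The group LASSO, $F(\beta)=\sum_g(\beta_g'K_g\beta_g)^{1/2}$, where the blocks $\beta_g$ partition $\beta$ and each $K_g$ is positive definite.

(c). The bridge penalty, $F(\beta)=\sum_j|\beta_j|^q$ with $q>0$.

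When $\sigma$ or the regularization parameter has an improper prior, the existence of the posterior must be checked. For normal errors and normal coefficients, conditions were given by Hobert and Casella [2] and Sun et al. [9]. Rubio [7] transferred such conditions to some non-normal random effects by comparison with normal densities. Cai and Sun [1] treated a class that contains normal and asymmetric Laplace errors with all three penalties. Later, Kawakami and Hashimoto [3] and Soomro et al. [8] proved propriety for particular Huber-type likelihoods, with the regularization parameter held fixed.

The only proof we know at the generality of [1] is the original one, which reduces the problem to the normal model. It integrates out a Gamma variable, converts the result to quadratic expressions, and introduces new Gamma variables to produce a Gaussian integral. The resulting determinant and quadratic form are then analyzed by a matrix identity and spectral decompositions. A further reduction is needed when the error and penalty exponents differ. The reliance on Gamma integrals also leaves two gaps.

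- For the conditional prior with unequal exponents, only a Gamma prior for the regularization parameter is covered. Remark 3 of [1] asks about general priors.
- For the unconditional prior with a Gamma hyperprior on the square of the penalty parameter, as in Li et al. [5], only necessary conditions are obtained.

We bound the integral over $\beta$ directly, by a single substitution that works for every rank, all exponents and all values of the scale parameters. The propriety criterion in the main theorem of [1] then follows by rescaling a one-dimensional integral, and both gaps close without additional work.

Section 2 gives the model and the theorems, numbered as in [1]. Section 3 states the bound on which they rest, and Section 4 concludes. Complete proofs are in the appendices.

## 2. POSTERIOR PROPRIETY UNDER THE TWO PRIORS

A pre-norm is a continuous function $\|\cdot\|$ that is positive away from the origin and satisfies $\|sx\|=|s|\,\|x\|$ for real $s$. We reserve $|x|$ for the Euclidean norm. As in [1], the joint density $\zeta$ of the standardized errors satisfies

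$$q_1\|e\|_{(1)}^{k_1}+q_2\le\log\zeta(e)\le q_3\|e\|_{(2)}^{k_1}+q_4,\qquad e\in\mathbb R^n, \tag{1}$$

for two pre-norms and constants $k_1>0$, $q_1,q_3<0$ and $q_2,q_4\in\mathbb R$. The penalty satisfies

$$F^{1/k_2}\text{ is a pre-norm on }\mathbb R^m\text{ for some }k_2>0. \tag{2}$$

Asymmetric Laplace errors have $k_1=1$ and normal errors have $k_1=2$. Penalties (a), (b) and (c) have $k_2=1$, $1$ and $q$, respectively. The likelihood is

$$\sigma^n\zeta(\sigma(y-X\beta)),\qquad \sigma>0, \tag{3}$$

where $X$ is any $n\times m$ matrix, with rank $r$. Let $\hat\beta$ be the least squares solution that lies in the row space of $X$, and put

$$\hat e=y-X\hat\beta,\qquad \mathrm{SSE}=|\hat e|^2 .$$

The posterior is proper if the product of likelihood and prior has finite total mass. This property does not depend on the parametrization.

We begin with the unconditional prior

$$p(\beta\mid\eta)\propto\eta^{m/k_2}\exp(-\eta F(\beta)). \tag{4}$$

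For a fixed $h>0$, the pair $(\sigma^{k_1},\eta^h)$ is given the possibly improper density

$$(\sigma^{k_1})^{a-1}(\eta^h)^{c-1}\exp(-b\sigma^{k_1}-d\eta^h),\qquad a,c\in\mathbb R,\quad b,d\ge0. \tag{5}$$

**Theorem 1.** *Assume (1)–(5) with any $h>0$, and suppose that $y\ne0$ or $b+d>0$. The posterior is proper if and only if the following three conditions hold.*

*Condition A. Either (A1) $d>0$ and $n+ak_1>0$, or (A2) $d=0$ and $c<0$.*

*Condition B. Either (B1) $\mathrm{SSE}+b>0$ and $r+hk_2c>0$, or (B2) $\mathrm{SSE}+b=0$ and $n-r+ak_1<0$.*

*Condition C. $n+ak_1+hk_2c>0$.*

Cai and Sun [1] obtained this equivalence for $h=1$, and necessity for $h\ge2$. As an example, take the invariant scale prior $a=b=0$ with $c,d>0$. For every $h>0$, the posterior is then proper exactly when $\mathrm{SSE}>0$.

The main theorem concerns the conditional prior,

$$p(\beta\mid\sigma,\lambda)\propto\lambda^{m/k_2}\sigma^m\exp(-\lambda F(\sigma\beta)),\qquad p(\sigma,\lambda)\propto\sigma^{-1}g(\lambda). \tag{6}$$

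Here $g$ is a nonnegative measurable function on $(0,\infty)$ that is not almost everywhere zero. As in [1] and [6], a density is called unimodal if its upper level sets are connected.

**Theorem 2.** *Assume (1)–(3) and (6) with any $k_1,k_2>0$, and suppose that $y\neq0$. Put $\nu=r$ if $\mathrm{SSE}>0$, and $\nu=r-n$ if $\mathrm{SSE}=0$.*

*(a). The posterior is proper if and only if*

$$\int_0^1\lambda^{\nu/k_2}g(\lambda)\,\mathrm d\lambda+\int_1^\infty g(\lambda)\,\mathrm d\lambda<\infty. \tag{7}$$

*(b). If $g$ is the $\mathrm{Gamma}(a_0,b_0)$ density with $a_0,b_0>0$, the posterior is proper if and only if $\mathrm{SSE}>0$ or $a_0k_2+r>n$.*

*(c). If $\zeta$ is log-concave, $F^{1/k_2}$ is a norm, $k_2\ge1$ and $m+n\ge k_1$, then for each $\lambda>0$ the conditional posterior density of $(\beta,\sigma^{k_1})$ is unimodal.*

**Remark 1.** The cut point $1$ in (7) can be replaced by any $\epsilon>0$, because $\lambda^{\nu/k_2}$ is bounded above and away from zero between $\epsilon$ and $1$. Thus part (a) with $k_1=k_2$ gives conditions (17) and (18) of [1], and part (b) gives their criterion for $k_1\ne k_2$. Part (a) with $k_1\ne k_2$ answers the question in their Remark 3. This case includes normal errors with the LASSO penalty, and bridge quantile regression with $q\neq1$.

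**Remark 2.** The restrictions on $y$ are not stated in [1], but they cannot be dropped. Appendices B and C show that the posterior is always improper in the excluded cases, although the criteria can hold there. For instance, let $y=0$ and $r=n$. Then (7) holds for every proper $g$, and Conditions A–C hold for $b=d=0$ and $ak_1=hk_2c=-1/4$. The necessity assertions of [1] are vacuously true in the excluded cases, so no valid case of either published theorem is lost.

## 3. THE INTEGRATED LIKELIHOOD

We write $f_1\lesssim f_2$ if $f_1\le Cf_2$, and $f_1\asymp f_2$ if this holds in both directions. The constant $C$ may depend on $\zeta$, $F$, $X$, $y$, the fixed hyperparameters and the exponent $N$ below. It never depends on $\sigma$, $t$, $\lambda$ or a variable of integration.

By (2), $F(s\beta)=s^{k_2}F(\beta)$ for $s>0$. Both priors for $\beta$ therefore have the form

$$(t\sigma)^m\exp(-F(t\sigma\beta)),$$

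with $t=\eta^{1/k_2}/\sigma$ in (4) and $t=\lambda^{1/k_2}$ in (6). Put $H(e,u)=\zeta(e)\exp(-F(u))$. In both models, the integrated likelihood is a constant multiple of

$$L(\sigma,t)=\sigma^n\int_{\mathbb R^m}H\big(\sigma(y-X\beta),\,t\sigma\beta\big)\,(t\sigma)^m\,\mathrm d\beta. \tag{8}$$

**Lemma 1.** *Assume (1) and (2), and put*

$$\theta=\frac{t}{1+t},\qquad D=|\hat e|+\theta|\hat\beta|.$$

*For each fixed $N>0$ and all $\sigma,t>0$,*

$$\sigma^n\theta^r\,I(\sigma D\le1)\ \lesssim\ L(\sigma,t)\ \lesssim\ \sigma^n\theta^r\,(1+\sigma D)^{-N}. \tag{9}$$

The lemma has a simple interpretation. In the $n-r$ directions orthogonal to the columns of $X$, the response is pure noise and has scale $1/\sigma$. In the other $r$ directions, noise and signal together have scale $1/\sigma+1/(t\sigma)=1/(\sigma\theta)$. A density with these scales has height of order $\sigma^n\theta^r$, and $\sigma D$ measures the size of $y$ in these units.

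## 4. CONCLUSION AND DISCUSSION

Under (1) and (2), and for a nonzero response, both propriety criteria of Cai and Sun [1] follow from the bound (9). Its proof uses only that $H$ is locally bounded away from zero and decays rapidly. The exponents $k_1$ and $k_2$ affect only the constants in (9), which explains why equal and unequal exponents need no separate treatment.

We retain three elementary ingredients from [1]: comparing pre-norms with the Euclidean norm, integrating last over a ratio of scales, and examining that ratio at zero and infinity. The unimodality argument is that of Park and Casella [6], as used in [1]. It was already short, and we include it for completeness. Our contribution is the substitution (11), which replaces both the reduction to the normal model and the analysis of that model.

Adaptive penalties have several regularization parameters and are not covered by Lemma 1. It would be useful to have a similar bound that is uniform in all of them.

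## APPENDIX A

*Proof of Lemma 1.* A pre-norm is continuous and positive on the Euclidean unit sphere, so it is comparable to $|\cdot|$. By (1) and (2), $H$ is therefore bounded away from zero on bounded sets, and

$$H(e,u)\lesssim(1+|e|+|u|)^{-N-m}. \tag{10}$$

Write $z\in\mathbb R^m$ as $z=v+w$, with $v$ in the row space of $X$ and $w$ in its null space. In (8), change variables from $\beta$ to $z$ by

$$t\sigma\beta=\theta(\sigma\hat\beta+v)+w. \tag{11}$$

The row space has dimension $r$, so $(t\sigma)^m\,\mathrm d\beta=\theta^r\,\mathrm dz$. Since $\theta/t=1-\theta$, we obtain

$$L(\sigma,t)=\sigma^n\theta^r\int_{\mathbb R^m}H(e,u)\,\mathrm dz,\qquad e=\sigma\hat e+Xv_1,\quad u=v_2+w, \tag{12}$$

where

$$v_1=\theta\sigma\hat\beta-(1-\theta)v,\qquad v_2=\theta\sigma\hat\beta+\theta v .$$

Conversely,

$$v=v_2-v_1,\qquad \theta\sigma\hat\beta=\theta v_1+(1-\theta)v_2 .$$

As $0<\theta<1$, the triangle inequality shows that $|v_1|+|v_2|$ and $\theta\sigma|\hat\beta|+|v|$ are within a factor $2$ of each other. The sums defining $e$ and $u$ in (12) are orthogonal. Also $|Xv_1|\asymp|v_1|$, because $X$ is injective on its row space. Hence

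$$|e|+|u|\ \asymp\ \sigma|\hat e|+|v_1|+|v_2|+|w|\ \asymp\ \sigma D+|z|. \tag{13}$$

If $\sigma D\le1$ and $|z|\le1$, then (13) confines $(e,u)$ to a fixed bounded set, on which $H$ is bounded away from zero. This gives the lower bound in (9). For the upper bound, (10) and (13) give

$$\int H(e,u)\,\mathrm dz\lesssim\int(1+\sigma D+|z|)^{-N-m}\,\mathrm dz=(1+\sigma D)^{-N}\int(1+|z|)^{-N-m}\,\mathrm dz,$$

and the last integral is finite. □

## APPENDIX B

*Proof of Theorem 1.* Put $\ell=hk_2$, $\kappa=n+ak_1+\ell c$ and $E=D+b+td$. Since $\eta^h=(t\sigma)^\ell$, the prior measure (5) is proportional to

$$\sigma^{ak_1}(t\sigma)^{\ell c}\exp\big(-b\sigma^{k_1}-d\,(t\sigma)^\ell\big)\,\frac{\mathrm d\sigma}{\sigma}\,\frac{\mathrm dt}{t}.$$

The exponential factor is bounded away from zero when $\sigma(b+td)\le1$, and it is always $\lesssim(1+\sigma(b+td))^{-N}$. Both statements remain true when $b$ or $d$ is zero. Multiplying by (9), we find that the unnormalized posterior density $\pi(\sigma,t)$ satisfies

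$$I(\sigma E\le1)\ \lesssim\ \frac{\pi(\sigma,t)}{\sigma^{\kappa-1}t^{\ell c-1}\theta^r}\ \lesssim\ (1+\sigma E)^{-N}. \tag{14}$$

In the excluded case $y=0$, $b=d=0$, we have $E=0$, and the integral over $\sigma$ diverges for every $\kappa$. In all other cases $E>0$ for every $t$. If $\kappa\le0$, the integral diverges at $\sigma=0$, so Condition C is necessary. If $\kappa>0$, take $N=\kappa+1$ and substitute $s=\sigma E$ to get

$$\int_0^\infty\pi(\sigma,t)\,\mathrm d\sigma\asymp t^{\ell c-1}\theta^rE^{-\kappa}. \tag{15}$$

The right side is continuous on $(0,\infty)$, so only its behavior at the two ends matters. Table 1 lists the possibilities. Integrability at infinity is Condition A, and integrability at zero is Condition B. □

*Table 1. Behavior of (15) at the two ends*

| Limit | Case | Order of $\theta$ | Order of $E$ | Order of (15) | Integrable iff |
|---|---|---|---|---|---|
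| $t\to\infty$ | $d>0$ | $1$ | $t$ | $t^{-1-(n+ak_1)}$ | (A1) |
| $t\to\infty$ | $d=0$ | $1$ | $1$ | $t^{-1+\ell c}$ | (A2) |
| $t\to0$ | $\mathrm{SSE}+b>0$ | $t$ | $1$ | $t^{-1+r+\ell c}$ | (B1) |
| $t\to0$ | $\mathrm{SSE}+b=0$ | $t$ | $t$ | $t^{-1-(n-r+ak_1)}$ | (B2) |

## APPENDIX C

*Proof of Theorem 2.* For (a), the total mass is proportional to $\int_0^\infty M(\lambda)g(\lambda)\,\mathrm d\lambda$ by Tonelli's theorem, where

$$M(\lambda)=\int_0^\infty L(\sigma,\lambda^{1/k_2})\,\frac{\mathrm d\sigma}{\sigma}.$$

In the excluded case $y=0$, we have $D=0$, and (9) gives $M(\lambda)=\infty$ for every $\lambda$. For $y\ne0$ we have $D>0$. Apply (9) with $N=n+1$ and substitute $s=\sigma D$ to get

$$M(\lambda)\asymp\theta^rD^{-n}. \tag{16}$$

If $\mathrm{SSE}>0$, then $D\asymp1$. If $\mathrm{SSE}=0$, then $D=\theta|\hat\beta|\asymp\theta$. In both cases $M(\lambda)\asymp\theta^\nu\asymp\min(1,\lambda)^{\nu/k_2}$, which proves (a).

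For (b), take $g(\lambda)\propto\lambda^{a_0-1}\exp(-b_0\lambda)$. Then (7) holds exactly when $a_0k_2+\nu>0$. This is automatic if $\mathrm{SSE}>0$, and it reads $a_0k_2+r>n$ if $\mathrm{SSE}=0$.

For (c), the conditional posterior exists by (16). Following Park and Casella [6], put $\phi=\sigma\beta$. Up to an additive constant, the logarithm of the density of $(\beta,\sigma^{k_1})$ equals

$$(n+m-k_1)\log\sigma+\log\zeta(\sigma y-X\phi)-\lambda F(\phi).$$

Each term is concave in $(\phi,\sigma)$, because $n+m\ge k_1$, $\zeta$ is log-concave, and $F$ is a norm raised to a power $k_2\ge1$. The upper level sets are thus convex in these coordinates. The map $(\phi,\sigma)\mapsto(\phi/\sigma,\sigma^{k_1})$ is a homeomorphism of $\mathbb R^m\times(0,\infty)$, so they are connected in the coordinates $(\beta,\sigma^{k_1})$. □
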